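# Unbalancing Metrics: A Short Proof of the Tight Bound for Lite Benchmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

A lite benchmark replaces a large suite of evaluation metrics by a small subset. Procaccia, Schiffer, Wang, and Zhang showed that, in the worst case, $\Theta(\epsilon^{-2}\log m)$ metrics are necessary and sufficient to preserve the rank statistics of $m$ alternatives up to an error $\epsilon$. The difficult direction is the lower bound. We give a short, self-contained proof of it with a better constant. The hard instance is an explicit grid of metrics, and the analysis is one fourth-moment calculation, with no tail estimates and no union bound. We also treat the companion property of positional representation, where an elementary construction removes the logarithmic gap between their bounds.

## 1 Introduction

Running a language model on every task of a modern evaluation suite is expensive, so suites such as BIG-bench and HELM come with lite versions. A lite version is useful only if it tells roughly the same story as the full suite. Its designer therefore needs to know how many metrics must be kept.

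Procaccia et al. (2025) make this question precise by treating each metric as a ranking of the models. Their notion of *positional proportionality* asks that, for each model and each cutoff, the share of metrics placing the model within the cutoff change by at most $\epsilon$. For $m$ models, a random sample of $O(\epsilon^{-2}\log m)$ metrics achieves this. The substance of their tight bound is that no method of selection does better in the worst case, and this is the statement whose proof we simplify.

### 1.1 Our Contributions

Theorem 3.3 of Procaccia et al. gives, for each $0<\epsilon\le 1/24$, an instance that requires more than $\ln(m)/(288\epsilon^2)$ metrics. Their proof draws the instance at random. It applies a concentration bound to the full suite and a cited binomial anti-concentration bound to each candidate subset, with a separate case for very small subsets. It then takes a union bound over the subsets, subject to three conditions on the parameters.

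Our main contribution is a proof that needs none of these steps. We arrange the metrics in a grid and create one test for each assignment of signs to the rows and columns. Given any subset containing at most half of the metrics, we average over the column signs and choose the best sign for each row. This produces a test that the subset fails. The complete argument is in Section 3.1, and it uses only the inequalities of Hölder and Cauchy–Schwarz.

A small change to the construction handles every $m\ge(2\epsilon)^{-8}$, whereas the original proof takes $m$ exponential in $1/\epsilon$ (Section 4). We also prove the other three size bounds of Procaccia et al., keeping their theorem numbers. The lower bound for positional representation becomes tight. The two upper bounds follow their arguments and are included for completeness. Table 1 collects the bounds.

| Property | Upper bound | Lower bound of Procaccia et al. | Lower bound here |
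|---|---|---|---|
| Positional representation | $O\left(\frac ng\log m\right)$ | $\Omega\left(\frac{(n/g)\log m}{\log((n/g)\log m)}\right)$ | $\Omega\left(\min\{n,\frac ng\log m\}\right)$ |
| Positional proportionality | $\frac{\ln(2m)}{\epsilon^2}$ | $\frac{\ln m}{288\epsilon^2}$ for $\epsilon\le\frac1{24}$ | $\frac{\log_2 m}{128\epsilon^2}$ for $\epsilon\le\frac14$ |

*Table 1: Worst-case subset sizes for $n$ metrics, $m$ alternatives, group size $g$, and accuracy $\epsilon$. The theorems give the parameter ranges.*

### 1.2 Related Work

Positional proportionality is a special case of approximating an average of vectors by a sparse average. The sampling upper bound appears in Althöfer (1994) and Lipton and Young (1994). Klein and Young (2015) use random matrices to prove lower bounds of the same order on the support of near-optimal strategies in zero-sum games. For $\ell_p$ norms, Mirrokni et al. (2017) give a short Hadamard-matrix proof of an $\Omega(\epsilon^{-2})$ bound, and turn to random matrices for the tight bound. Our construction is explicit, like the Hadamard example, but it also captures the factor $\log m$.

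The way we choose signs is classical. It is the standard analysis of the Gale–Berlekamp switching game, also called *unbalancing lights* (Alon and Spencer, 2016, Section 2.5), and the underlying inequality goes back to Khintchine and to Littlewood (1930). Berger (1997) analyzes the game using fourth moments and limited independence. The small family of sign vectors in Section 4 comes from the BCH-code construction of Alon, Babai, and Itai (1986). What we add is the observation that the switching game itself is an optimal hard instance for subset selection, up to a constant factor.

Positional representation is closely tied to hitting sets in hypergraphs, where Alon (1990) used a random construction to show that a logarithmic factor is necessary. Our instance consists of disjoint, coarsened copies of the all-subsets instance of Procaccia et al. In a different direction, Halpern et al. (2026) allow the output rankings to lie outside the input profile. They show that the analogous representation guarantee then costs no logarithmic factor.

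### 1.3 Model

There is a set $N$ of $n$ *metrics* and a set $[m]$ of *alternatives*. A *profile* assigns to each metric a ranking of the alternatives. For $K\subseteq N$, we write $C(K,r,a)$ for the number of metrics in $K$ that place $a$ among their first $r$ positions.

Our lower bounds turn subsets of $N$ into rankings by the pairing device of Procaccia et al. Suppose we are given *groups* $G_1,\dots,G_t\subseteq N$ with $2t\le m$. Start every metric with the ranking $1,2,\dots,m$. For each $s\in[t]$, let the metrics in $G_s$ swap alternatives $2s-1$ and $2s$. The swapped pairs are disjoint, so

$$C(K,\,2s-1,\,2s)=|K\cap G_s|\qquad\text{for all }K\subseteq N. \tag{1}$$

We say that this profile *encodes* the groups.

## 2 Positional Representation

The first property protects alternatives against under-representation. Every $g$ metrics that place an alternative within a cutoff entitle it to one selected metric that does the same.

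**Definition 2.1** (Procaccia et al., 2025). A set $K\subseteq N$ satisfies *positional representation* for group size $g$ if $C(K,r,a)\ge\lfloor C(N,r,a)/g\rfloor$ for all $r,a\in[m]$.

### 2.1 Lower Bound

By (1), such a set must intersect every encoded group of size at least $g$. It is therefore enough to find a small family of large groups that is hard to hit.

**Theorem 2.2** (Proof in Appendix A). *Let $g\ge1$, $n\ge 2g$, and $m\ge(n/g)^2$ be integers. There is a profile in which every $K$ satisfying positional representation for group size $g$ has*

$$|K|>\min\left\{\frac n8,\ \frac{n\log_2 m}{64g}\right\}.$$

*Proof sketch.* Form blocks of $2g$ metrics, and cut each block into about $\min\{2g,\frac12\log_2m\}$ cells. Encode all unions of cells from a single block. Then $K$ must meet a constant fraction of the cells in every block. ∎

For $m\le 2^{8g}$ the minimum equals its second term. This gives, for every $g$, the lower bound of Procaccia et al. without the logarithm in its denominator.

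### 2.2 Algorithm

The greedy algorithm of Procaccia et al. can be described as follows. For each alternative $a$, sort the metrics by the position they give to $a$, best first. Cut this list into $\lfloor n/g\rfloor$ consecutive sets of size $g$, called *colors*, and discard the remainder at the end. Then repeatedly select a metric that lies in the most colors not yet hit, until every color is hit.

**Theorem 2.3** (Proof in Appendix B). *The greedy algorithm runs in polynomial time. Its output $K$ satisfies positional representation for group size $g$, and $|K|\le\frac ng(1+\ln m)+1$.*

Since also $|K|\le n$, the worst-case size is $\Theta(\min\{n,\frac ng\log m\})$ throughout the range of Theorem 2.2.

## 3 Positional Proportionality

The second property limits over-representation as well as under-representation.

**Definition 3.1** (Procaccia et al., 2025). A nonempty set $K\subseteq N$ satisfies *$\epsilon$-positional proportionality* if

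$$\left|\frac{C(K,r,a)}{|K|}-\frac{C(N,r,a)}{n}\right|\le\epsilon\qquad\text{for all }r,a\in[m].$$

### 3.1 Upper and Lower Bounds

The upper bound comes from uniform sampling.

**Theorem 3.2** (Proof in Appendix C). *For every profile and every $\epsilon>0$, some set of at most $\lceil\epsilon^{-2}\ln(3m/2)\rceil$ metrics satisfies $\epsilon$-positional proportionality. For $\epsilon\le1/2$, this number is at most $\epsilon^{-2}\ln(2m)$.*

We now turn to the main result. Since $\log_2m\ge\ln m$, it implies Theorem 3.3 of Procaccia et al.

**Theorem 3.3.** *Let $0<\epsilon\le1/4$ and $q=\lfloor 1/(16\epsilon^2)\rfloor$. For every $m\ge4^{q+2}$, there is a profile on $m$ alternatives in which every $K$ satisfying $\epsilon$-positional proportionality has*

$$|K|>\frac{\log_2m}{128\epsilon^2}.$$

*Proof.* Let $d=\lfloor\log_2m\rfloor-q-1$, and take the metrics to be the grid $N=[d]\times[q]$. For $x\in\{\pm1\}^d$ and $y\in\{\pm1\}^q$, define

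$$G_{xy}=\{(i,j)\in N: x_iy_j=1\}.$$

There are $2^{d+q}\le m/2$ pairs $(x,y)$, so we may take the profile that encodes these groups. Since $d\ge\frac12\log_2m$ and $q\ge1/(32\epsilon^2)$, we have $n/2\ge\log_2(m)/(128\epsilon^2)$. It therefore suffices to rule out every nonempty $K$ with $|K|\le n/2$.

Fix such a $K$ and put

$$z_{ij}=\frac{\mathbf 1[(i,j)\in K]}{|K|}-\frac1n,\qquad Z_i=\sum_{j=1}^q z_{ij}y_j.$$

The $z_{ij}$ sum to zero, and those outside $K$ sum to at most $-1/2$. Hence $\sum_{i,j}|z_{ij}|\ge1$. Given $y$, choose each $x_i$ so that $x_iZ_i=|Z_i|$. The error of $K$ on the group $G_{xy}$ is then

$$\frac{|K\cap G_{xy}|}{|K|}-\frac{|G_{xy}|}{n}=\sum_{i,j}z_{ij}\,\frac{1+x_iy_j}{2}=\frac12\sum_{i=1}^d|Z_i|. \tag{2}$$

Now average over a uniformly chosen $y$. Write $v_i=\sum_jz_{ij}^2$. Expanding the powers gives $\mathbb E Z_i^2=v_i$ and $\mathbb EZ_i^4=3v_i^2-2\sum_jz_{ij}^4\le3v_i^2$. Hölder's inequality $(\mathbb EZ_i^2)^3\le(\mathbb E|Z_i|)^2\,\mathbb EZ_i^4$, followed by Cauchy–Schwarz, yields

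$$\mathbb E|Z_i|\ge\sqrt{\frac{v_i}{3}}\ge\frac1{\sqrt{3q}}\sum_{j=1}^q|z_{ij}|. \tag{3}$$

Summing (3) over $i$ shows that, for some $y$, the error (2) is at least $1/\sqrt{12q}$. This exceeds $\epsilon$, because $q\le1/(16\epsilon^2)$. By (1), $K$ does not satisfy $\epsilon$-positional proportionality. ∎

The two factors in the bound are the two sides of the grid. The error $1/\sqrt{12q}$ depends only on the number of columns, which allows about $\epsilon^{-2}$ columns. Each new row only doubles the number of groups, which allows about $\log m$ rows.

## 4 Generalizations

Theorem 3.3 uses one particular value of $n$ and a large value of $m$. Both choices were made for brevity, and the same argument covers a much wider range.

**Theorem 4.1** (Proof in Appendix D). *Let $0<\epsilon\le1/8$, $m\ge(2\epsilon)^{-8}$, and $n\ge\log_2(m)/(16\epsilon^2)$. There is a profile with exactly $n$ metrics and $m$ alternatives in which every $K$ satisfying $\epsilon$-positional proportionality has $|K|>\log_2(m)/(256\epsilon^2)$.*

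*Proof sketch.* Inequality (3) uses only the second and fourth moments of $y$, and a family of $q^2$ sign vectors reproduces these moments. To reach a prescribed $n$, place several metrics in each cell of the grid. ∎

The proof of Procaccia et al. requires $\epsilon\le1/24$, $m\ge4^{1/\epsilon}/900$, and $n>\ln(m)/(2\epsilon^2)$. These conditions imply the hypotheses of Theorem 4.1. Their bound is therefore recovered for every triple $(n,m,\epsilon)$ that their argument reaches.

## 5 Discussion

The proof of Theorem 3.3 uses only two facts about the weights $\mathbf 1[(i,j)\in K]/|K|$: they sum to one, and they vanish outside $K$. The same lower bound thus holds when a lite benchmark may give its metrics arbitrary real weights summing to one. In the worst case, reweighting saves at most a constant factor.

One limitation is that our lower bounds assume that $m$ is at least polynomial in $1/\epsilon$ or in $n/g$. Some assumption is needed. For example, when $m=2$ there are only two rankings, and rounding their frequencies gives a proportional subset of size $O(1/\epsilon)$. We have not treated the intermediate range or optimized the constants, and we have not revisited the scoring-rule and NP-hardness results of Procaccia et al.

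## A Proof of Theorem 2.2

Let $b=\lfloor n/(2g)\rfloor$ and $c=\min\{2g,\lfloor\frac12\log_2m\rfloor\}$. Both are positive, since $n\ge2g$ and $m\ge4$. Choose $b$ disjoint blocks of $2g$ metrics. Split each block into $c$ cells, each of size at most $\lceil2g/c\rceil\le4g/c$.

Take as groups all unions of cells from a single block. There are at most $b2^c\le\frac n{2g}\sqrt m\le m/2$ of them, so a profile on $m$ alternatives encodes them.

Suppose $K$ contains at most $c/4$ metrics of some block. The cells of that block that meet $K$ hold at most $g$ metrics in total. The remaining cells then form a group of size at least $g$ that is disjoint from $K$, and by (1) this violates positional representation. Every $K$ satisfying positional representation therefore has

$$|K|>\frac{bc}4\ge\frac n{16g}\min\left\{2g,\frac{\log_2m}4\right\}=\min\left\{\frac n8,\frac{n\log_2m}{64g}\right\}.\qquad∎$$

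## B Proof of Theorem 2.3

Fix $r$ and $a$. The first $\lfloor C(N,r,a)/g\rfloor$ colors of $a$ are disjoint, and all their members place $a$ among the first $r$ positions. A set that hits every color therefore satisfies positional representation.

There are at most $mn/g$ colors. If $Q$ of them are not yet hit, then by averaging some metric lies in at least $Qg/n$ of these. Each greedy step thus multiplies the number of remaining colors by at most $1-g/n\le e^{-g/n}$. After $\lceil\frac ng\ln m\rceil$ steps at most $n/g$ colors remain, and each later step hits at least one. This proves the size bound. The sorting and the at most $n$ greedy steps take polynomial time. ∎

## C Proof of Theorem 3.2

We use the inequality of Hoeffding (1963) for sampling without replacement. It states that if $G\subseteq N$ is fixed and $K$ is a uniformly random $k$-element subset of $N$, then

$$\Pr\left[\left|\frac{|K\cap G|}k-\frac{|G|}n\right|>\epsilon\right]\le2e^{-2k\epsilon^2}.$$

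Let $k=\lceil\epsilon^{-2}\ln(3m/2)\rceil$. If $k\ge n$, take $K=N$. Otherwise, a random $k$-element subset violates each of the $m^2$ constraints of Definition 3.1 with probability at most $8/(9m^2)$. Some subset therefore violates none.

If $\epsilon\le1/2$, then $\epsilon^2<\ln(4/3)$, and so $k\le\epsilon^{-2}(\ln(3m/2)+\epsilon^2)\le\epsilon^{-2}\ln(2m)$. ∎

## D Proof of Theorem 4.1

Let $q$ be the largest power of two that is at most $1/(16\epsilon^2)$. Then $q\ge4$ and $q>1/(32\epsilon^2)$. Index the columns by the field $\mathbb F_q$, and let $\langle\cdot,\cdot\rangle$ be the dot product in a fixed basis of $\mathbb F_q$ over $\mathbb F_2$. For each pair $(u,w)\in\mathbb F_q^2$, define a sign vector by

$$y_j=(-1)^{\langle u,j\rangle+\langle w,j^3\rangle}\qquad(j\in\mathbb F_q).$$

For uniform $(u,w)$ and $J\subseteq\mathbb F_q$, we have $\mathbb E\prod_{j\in J}y_j=0$ unless $\sum_{j\in J}j=\sum_{j\in J}j^3=0$. If $|J|=2$, the first sum is nonzero. If $|J|=4$ and the first sum is zero, write $J=\{\alpha,\beta,\gamma,\alpha+\beta+\gamma\}$. In characteristic two, the second sum is then $(\alpha+\beta)(\beta+\gamma)(\gamma+\alpha)\ne0$.

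Products of two or four distinct coordinates thus have mean zero. Since $y_j^2=1$, every linear form in $y$ has the same second and fourth moments as it has for independent signs. Inequality (3) therefore holds for this family.

Let $d=\lfloor\log_2m\rfloor-2\log_2q-1$. Since $m\ge(2\epsilon)^{-8}\ge16q^4$, we have $d\ge\frac12\log_2m$. We also have $dq\le\log_2(m)/(16\epsilon^2)\le n$. We can therefore partition $N$ into cells $N_{ij}$, for $i\in[d]$ and $j\in\mathbb F_q$, each of size at most $\lceil n/(dq)\rceil\le2n/(dq)$.

For each $x\in\{\pm1\}^d$ and each $y$ in the family, let $G_{xy}$ be the union of the cells with $x_iy_j=1$. There are at most $2^dq^2\le m/2$ such groups, and we take the profile that encodes them.

Suppose $0<|K|\le dq/4$, and put

$$z_{ij}=\frac{|K\cap N_{ij}|}{|K|}-\frac{|N_{ij}|}n.$$

These numbers sum to zero. The cells that meet $K$ hold at most $n/2$ metrics, so the $z_{ij}$ of the other cells sum to at most $-1/2$. Hence $\sum_{i,j}|z_{ij}|\ge1$. Equations (2) and (3) now apply unchanged, and they give a group on which the error of $K$ is at least $1/\sqrt{12q}>\epsilon$. By (1), every $K$ satisfying $\epsilon$-positional proportionality has

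$$|K|>\frac{dq}4\ge\frac{\log_2m}{256\epsilon^2}.\qquad∎$$
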